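\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage[round]{natbib}
\usepackage{tcolorbox}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtcolorbox{callout}{colback=yellow!6,colframe=black,boxrule=0.8pt,arc=4pt}
\newcommand{\para}[1]{\par\medskip\noindent\textbf{#1}}

\newcommand{\bC}{\bm{C}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bQ}{\bm{Q}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bb}{\bm{b}}
\newcommand{\be}{\bm{e}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\by}{\bm{y}}
\newcommand{\btheta}{\bm{\theta}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bmeta}{\bm{\eta}}
\newcommand{\bSigma}{\bm{\Sigma}}
\newcommand{\one}{\bm{1}}
\newcommand{\Id}{\mathrm{I}}
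\newcommand{\E}{\mathbb{E}}
\newcommand{\ct}{\mathsf{H}}
\newcommand{\avg}[1]{\langle #1\rangle}
\DeclareMathOperator{\gvec}{\mathsf{vec}}
\DeclareMathOperator{\cov}{\mathsf{Cov}}
\DeclareMathOperator{\diag}{diag}

\title{Why do interactively trained linear models reach a steady state?\\ A short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When several models publish synthetic data and then retrain on the common pool, the errors of each feed into all the others. Vu, Reeves and Wenger analyzed this process for linear regression. Under a spectral radius condition, they showed that every model becomes unbiased and that the joint covariance has an explicit limit. We give a shorter proof of this theorem and of their criterion for the spectral condition. The theorem is read off from one formula for the error, which we obtain by subtracting the true signal from every label. The criterion follows by pairing the eigenvalue equation with the average of the eigenvector's blocks. This argument needs no matrix square roots or operator norms. It also covers more training weights and gives a sharp bound that does not depend on the features.
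\end{abstract}

\section{Introduction}

Text written by one generative model can end up in the training set of another. \citet{vu2026} proposed a tractable version of this feedback, in which $K$ entities repeatedly fit least squares models to private data, public data, and a shared pool of everyone's outputs. Their main result, Theorem~3 of that paper, describes the long run. If the training problems have unique solutions and a certain feedback matrix $\bQ$ has spectral radius $\rho(\bQ)<1$, then all bias disappears and the covariance converges to a closed form. This holds even for an entity whose own real data cannot identify the parameter. Their Lemma~1 verifies $\rho(\bQ)<1$ when the synthetic features are a suitable mixture of the real ones.

The published proof reaches the limit by first computing the moments at every finite generation. One induction gives the conditional moments. A second gives the bias, using the range projections of the rank-deficient designs and a block matrix identity. The moment recursions are then solved and their limits taken. The lemma is the most technical step. It conjugates by the square root of a possibly singular matrix, rewrites a resolvent, and permutes factors to reach a symmetric matrix. It then bounds an operator norm by means of a smallest nonzero singular value.

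\para{Contributions.} Most of these steps can be dropped. Starting from the normal equations, we
\begin{itemize}
\item Prove the limit theorem directly, without either finite-generation theorem. Translation equivariance of least squares replaces the bias calculation.
\item Prove the spectral criterion from one scalar equation, using Jensen's inequality and the expansion of a square. The same lines remove a restriction on the private-data weight and give the sharp bound $\rho(\bQ)\le\alpha/(\alpha+\kappa)$ of Lemma~\ref{lem:radius}.
\item Recover the two finite-generation theorems in a few lines each, so that all four results of \citet{vu2026} are proved here in their full generality.
\end{itemize}
Our numbering matches theirs. The proofs, in Appendix~\ref{app:proofs}, assume none of their results.

\section{Related Work}

\para{Model collapse} is the loss of accuracy that comes from repeated training on generated data \citep{shumailov2024}. For a single linear regression model, \citet{dohmatob2024} quantify the growth of the error, and \citet{gerstgrasser2024} show that accumulating data keeps it bounded.

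\para{Interacting models.} The closest work is \citet{vu2026}. The workflow, the linear update \eqref{eq:update}, and Theorems~\ref{thm:cond}--\ref{thm:limit} are theirs. Later, \citet{wu2026} allowed interactions along a directed graph and characterized when a model's risk stays comparable to that of an oracle. \citet{wei2026} gave conditions for local stability of fixed points in networks of likelihood-trained models. These papers ask different questions about broader systems. We know of no proof of the limit formula or of the spectral criterion other than the original, so that is our point of comparison.

\para{Borrowed techniques.} Equivariance of least squares is a textbook fact. So is solving an affine recursion by subtracting its fixed point, which \citet{hardt2026} uses for population-level retraining. Inequality \eqref{eq:sandwich} below says, in the invertible case, that the harmonic mean of positive definite matrices lies above any common positive semidefinite lower bound and below their arithmetic mean. We prove it by the classical energy argument from the theory of parallel sums, which originates with \citet{anderson1969}. Our contribution is the reduction of the interactive training results to these facts.

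\section{Formalizing the Interactive Pipeline}\label{sec:formal}

There are $K$ entities, and every feature matrix is deterministic with $d$ columns. Entity $k$ holds private data $(\tilde X_k,\tilde y_k)$, and all entities see public data $(X_*,y_*)$. Together these form the real data $D_0$. Fix weights $\alpha_t,\beta_t\in[0,1]$ with $\alpha_0=0$, and write $\bar\alpha_t=1-\alpha_t$ and $\bar\beta_t=1-\beta_t$. Generation $t$ has two steps.
\begin{enumerate}
\item If $t\ge1$, entity $k$ publishes features $X_{tk}$ with labels $y_{tk}=X_{tk}\hat\theta_{t-1,k}+w_{tk}$. The noise vectors $w_{tk}\sim\mathsf N(0,\sigma^2\Id)$ are independent of one another and of $D_0$.
\item Entity $k$ takes $\hat\theta_{tk}$ to be the minimum norm minimizer over $\vartheta\in\mathbb R^d$ of
\begin{equation}\label{eq:loss}
L_{tk}(\vartheta)=\bar\alpha_t\beta_t\|\tilde y_k-\tilde X_k\vartheta\|^2+\bar\alpha_t\bar\beta_t\|y_*-X_*\vartheta\|^2+\frac{\alpha_t}{K}\sum_{j=1}^K\|y_{tj}-X_{tj}\vartheta\|^2 .
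\end{equation}
\end{enumerate}
Here and below, terms multiplied by $\alpha_0$ are absent.

\section{Theory}\label{sec:theory}

\para{Notation.} We write $A^+$ for the Moore--Penrose inverse, $A^\ct$ for the conjugate transpose, $\gvec$ for column stacking, and $\otimes$ for the Kronecker product. Angle brackets average over entities: $\avg{a_k}=\frac1K\sum_k a_k$. The bold vectors $\hat\btheta_t,\tilde\by,\by_t,\bw_t$ stack the vectors of the $K$ entities. The bold matrices $\tilde\bX,\bX_t$ are block diagonal with blocks $\tilde X_k,X_{tk}$. The Gram matrices are
\[
\tilde\bS=\tilde\bX^\top\tilde\bX=\diag(\tilde S_k),\qquad S_*=X_*^\top X_*,\qquad \bS_t=\bX_t^\top\bX_t=\diag(S_{tk}).
\]
The matrix $\Pi=\frac1K\one_K\one_K^\top\otimes\Id_d$ replaces each block of a vector by the average of the blocks. Set
\begin{gather*}
\bG_t=\bar\alpha_t\beta_t\tilde\bS+\Id_K\otimes\big(\bar\alpha_t\bar\beta_tS_*+\alpha_t\avg{S_{tk}}\big),\\
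\bP_t=\bar\alpha_t\bG_t^+\begin{bmatrix}\beta_t\tilde\bS&\bar\beta_t(\one_K\otimes S_*)\end{bmatrix},\qquad
\bQ_t=\alpha_t\bG_t^+\Pi\bS_t,\\
\bb=\begin{bmatrix}\tilde\bX^+\tilde\by\\X_*^+y_*\end{bmatrix},\qquad
\bSigma=\sigma^2\begin{bmatrix}\tilde\bS^+&0\\0&S_*^+\end{bmatrix}.
\end{gather*}

\para{Finite Generations.} The first two results give the moments at a fixed time. The proof of the main theorem uses neither.

\begin{callout}
\begin{theorem}[\citealp{vu2026}]\label{thm:cond}
Given $D_0$, the vector $\hat\btheta_t$ has law $\mathsf N(\bM_t\bb,\bC_t)$, where $\bM_0=\bP_0$, $\bC_0=0$, and
\[
\bM_t=\bP_t+\bQ_t\bM_{t-1},\qquad \bC_t=\bQ_t(\bC_{t-1}+\sigma^2\bS_t^+)\bQ_t^\top\qquad(t\ge1).
\]
\end{theorem}
\end{callout}

We say that the real data have \emph{ground truth} $\theta\in\mathbb R^d$ if their labels are independent and the label at feature $x$ has law $\mathsf N(x^\top\theta,\sigma^2)$.

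\begin{callout}
\begin{theorem}[\citealp{vu2026}]\label{thm:finite}
Let the real data have ground truth $\theta$, and let $\bG_1,\dots,\bG_t$ be invertible. Then
\[
\E[\hat\btheta_t]=\big(\Id-\bQ_t\cdots\bQ_1(\Id-\bG_0\bG_0^+)\big)(\one_K\otimes\theta),\qquad
\cov(\hat\btheta_t)=\bM_t\bSigma\bM_t^\top+\bC_t .
\]
\end{theorem}
\end{callout}

\para{The Steady State.} Call the workflow \emph{time-invariant} if $(\alpha_t,\beta_t,\bS_t)=(\alpha,\beta,\bS)$ for all $t\ge1$. In that case we drop the time index, writing $\bP$, $\bQ$, $\bS=\diag(S_k)$ and $\bG=\diag(G_k)$. The initial weight $\beta_0$ remains arbitrary, and $\bG_0$ may be singular. The following criterion makes no rank assumption.

\begin{lemma}\label{lem:radius}
Let $0\le\alpha<1$ and $0<\beta\le1$, and let $S_k=\mu\tilde S_k+\nu S_*$ for every $k$, with $\mu,\nu\ge0$. If $\kappa>0$ satisfies
\begin{equation}\label{eq:kappa}
\kappa\mu\le\bar\alpha\beta,\qquad \kappa\nu\le\bar\alpha\bar\beta,
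\end{equation}
then every eigenvalue of $\bQ$ is real and lies in $[0,\alpha/(\alpha+\kappa)]$. In particular, $\rho(\bQ)<1$ whenever $\beta<1$ or $\nu=0$.
\end{lemma}

Lemma~1 of \citet{vu2026} asserts $\rho(\bQ)<1$ when $(\mu,\nu)$ is proportional to $(\lambda,1-\lambda)$, with $0\le\alpha<1$ and $0<\beta\le\lambda\le1$. This is a special case, because there $\beta=1$ forces $\nu=0$. Lemma~\ref{lem:radius} also covers $\lambda<\beta<1$.

We can now state the main theorem. It allows any $\bS$, whether or not it has the form in Lemma~\ref{lem:radius}.

\begin{callout}
\begin{theorem}[\citealp{vu2026}]\label{thm:limit}
Let the real data have ground truth $\theta$, and let the workflow be time-invariant with $\bG$ invertible and $\rho(\bQ)<1$. Then, as $t\to\infty$,
\[
\E[\hat\btheta_t]\to\one_K\otimes\theta,\qquad \cov(\hat\btheta_t)\to\bM\bSigma\bM^\top+\bC,
\]
where $\bM=(\Id-\bQ)^{-1}\bP$ and $\gvec(\bC)=\sigma^2(\Id-\bQ\otimes\bQ)^{-1}\gvec(\bQ\bS^+\bQ^\top)$.
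\end{theorem}
\end{callout}

The proof writes the error as a sum of three terms, displayed in \eqref{eq:three}. The first comes from the noise in the real data, which is reused forever, and gives $\bM\bSigma\bM^\top$. The second is a discounted sum of the synthetic noise and gives $\bC$. The third carries all of the bias and tends to zero.

\section{Worked Examples}

\para{The bound is sharp.} Take $K=1$, $\tilde S_1=\diag(1,0)$, $S_*=\diag(0,1)$, $0<\alpha<1$ and $\beta,\mu,\nu>0$. Then
\[
\bQ=\diag\Big(\frac{\alpha}{\alpha+\bar\alpha\beta/\mu},\ \frac{\alpha}{\alpha+\bar\alpha\bar\beta/\nu}\Big).
\]
For $\beta<1$, this attains the bound of Lemma~\ref{lem:radius} at the largest $\kappa$ that \eqref{eq:kappa} permits. For $\beta=1$ it has eigenvalue $1$, so the lemma must exclude the case $\beta=1$, $\nu>0$.

\para{Equal weights.} \citet{vu2026} single out the setting $\alpha=\beta=1/2$. If each entity generates from its own private features, so that $\bS=\tilde\bS$, we may take $\kappa=1/4$. Hence $\rho(\bQ)\le2/3$ for every $K$, every $d$ and all features.

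\para{Two misprints.} Our statements correct two slips in \citet{vu2026}. Their Theorem~2 omits the factor $\sigma^2$ in $\bSigma$, which is present in their Theorem~3. Their recursion for $\bC_t$ and their formula for $\gvec(\bC)$ omit the transpose on the last factor, which is present in their series for $\bC_t$ and in their Lyapunov equation. To see that it is needed, take $K=2$, $d=1$, $\alpha=1/2$, $\beta=1$, $\bS=\Id$ and $\tilde\bS=\diag(1,3)$. Then $\bQ=\frac18\begin{bsmallmatrix}2&2\\1&1\end{bsmallmatrix}$, and $\bQ\bS^+\bQ=\frac38\bQ$ is not symmetric.

\section{Discussion}

\para{Limitations.} The linear update and the proof of Theorem~\ref{thm:cond} are essentially those of \citet{vu2026}. The savings lie in the bias calculation, the passage to the limit, and the spectral bound. Like the original criterion, Lemma~\ref{lem:radius} is only a sufficient condition, and it requires all entities to share the coefficients $\mu$ and $\nu$.

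\para{Conclusions and Future Work.} Two elementary facts account for the steady state. Least squares commutes with a shift of the parameter, so retraining creates no new bias. The harmonic--arithmetic mean inequality then makes old errors decay when the synthetic features mix the real ones. Our proof of Theorem~\ref{thm:limit} uses only that the noise entries are centered and uncorrelated with variance $\sigma^2$. A natural next question is which entity-dependent mixtures $(\mu_k,\nu_k)$ keep $\rho(\bQ)$ below one.

\appendix

\section{Proofs for Section~\ref{sec:theory}}\label{app:proofs}

\para{The update.} Stacked over $k$, the normal equations of \eqref{eq:loss} are
\begin{equation}\label{eq:normal}
\bG_t\hat\btheta_t=\bar\alpha_t\beta_t\tilde\bX^\top\tilde\by+\bar\alpha_t\bar\beta_t(\one_K\otimes X_*^\top y_*)+\alpha_t\Pi\bX_t^\top(\bX_t\hat\btheta_{t-1}+\bw_t).
\end{equation}
The minimum norm solution is $\bG_t^+$ times the right side. Since $X^\top=X^\top XX^+$ for every real matrix $X$, we get $\hat\btheta_0=\bP_0\bb$ and
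\begin{equation}\label{eq:update}
\hat\btheta_t=\bP_t\bb+\bQ_t(\hat\btheta_{t-1}+\bmeta_t),\qquad \bmeta_t=\bX_t^+\bw_t\sim\mathsf N(0,\sigma^2\bS_t^+).
\end{equation}

\para{The errors obey the same update.} Let the real data have ground truth $\theta$, and put $\be_t=\hat\btheta_t-\one_K\otimes\theta$. At a generation $t\ge1$, replace every training pair $(x,y)$ by $(x,y-x^\top\theta)$. The real labels become pure noise, the synthetic labels become $\bX_t\be_{t-1}+\bw_t$, and the losses become $\vartheta\mapsto L_{tk}(\vartheta+\theta)$. If $\bG_t$ is invertible, the minimizers are unique, so the new ones stack to $\be_t$. Applying \eqref{eq:update} to the new labels gives
\begin{equation}\label{eq:error}
\be_t=\bP_t\bxi+\bQ_t(\be_{t-1}+\bmeta_t),
\end{equation}
where $\bxi$ is $\bb$ with each real label replaced by its noise. Thus $\bxi$ has mean zero and covariance $\bSigma$, and $\bxi,\bmeta_1,\bmeta_2,\dots$ are independent.

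\subsection{Proof of Theorem~\ref{thm:cond}}

Given $D_0$, the vectors $\bb$ and $\hat\btheta_0=\bP_0\bb$ are constant, so \eqref{eq:update} makes $\hat\btheta_t$ an affine function of the independent Gaussian vectors $\bmeta_1,\dots,\bmeta_t$. The two recursions are the conditional mean and covariance of \eqref{eq:update}. \qed

\subsection{Proof of Theorem~\ref{thm:finite}}

By \eqref{eq:error}, $\E[\be_t]=\bQ_t\cdots\bQ_1\E[\be_0]$. At $t=0$ the right side of \eqref{eq:normal} has mean $\bG_0(\one_K\otimes\theta)$. As $\bG_0$ is symmetric, it commutes with $\bG_0^+$, so $\E[\be_0]=(\bG_0\bG_0^+-\Id)(\one_K\otimes\theta)$. The covariance follows from Theorem~\ref{thm:cond}, the identity $\cov(\bb)=\bSigma$, and the law of total covariance. \qed

\subsection{Proof of Theorem~\ref{thm:limit}}

Since $\bM=\bP+\bQ\bM$, equation \eqref{eq:error} reads $\be_t-\bM\bxi=\bQ(\be_{t-1}-\bM\bxi+\bmeta_t)$. Therefore
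\begin{equation}\label{eq:three}
\be_t=\bM\bxi+\sum_{s=1}^t\bQ^s\bmeta_{t+1-s}+\bQ^t(\be_0-\bM\bxi).
\end{equation}
The first two terms are centered and uncorrelated. The first has covariance $\bM\bSigma\bM^\top$. Because $\gvec(\bQ A\bQ^\top)=(\bQ\otimes\bQ)\gvec(A)$ and $\rho(\bQ\otimes\bQ)=\rho(\bQ)^2<1$, the second has vectorized covariance
\[
\sigma^2\sum_{s=1}^t(\bQ\otimes\bQ)^{s-1}\gvec(\bQ\bS^+\bQ^\top)\longrightarrow\gvec(\bC).
\]
The third term tends to zero in $L^2$ because $\bQ^t\to0$, so it affects neither the limiting mean nor the limiting covariance. \qed

\subsection{Proof of Lemma~\ref{lem:radius}}

Let $\bQ\bv=z\bv\ne0$, where $z\in\mathbb C$ and $\bv$ has blocks $v_k\in\mathbb C^d$. Since $G_k\succeq\frac{\alpha}{K}S_j\succeq0$ for all $j,k$, the range of $\bG$ contains that of $\alpha\Pi\bS$. Hence $\bG\bQ=\alpha\Pi\bS$, and
\begin{equation}\label{eq:eig}
z\,G_kv_k=\alpha\avg{S_jv_j}\qquad\text{for every }k.
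\end{equation}
The right side is nonzero, as otherwise $\bQ\bv=0$. So $u=G_kv_k$ is nonzero and does not depend on $k$. Put
\[
m=\avg{v_k},\qquad f=m^\ct u=\avg{v_k^\ct G_kv_k}>0 .
\]
Write $G_k=\bar\alpha\beta\tilde S_k+B$, where $B=\bar\alpha\bar\beta S_*+\alpha\avg{S_j}$. Then
\begin{equation}\label{eq:sandwich}
m^\ct Bm\le f\le m^\ct\avg{G_k}m .
\end{equation}
The left inequality follows from $G_k\succeq B\succeq0$ and Jensen's inequality. The right one is
$0\le\avg{(v_k-m)^\ct G_k(v_k-m)}=f-2f+m^\ct\avg{G_k}m$.

Now $f=\avg{m^\ct G_kv_k}=\bar\alpha\beta p+m^\ct Bm$ with $p=\avg{m^\ct\tilde S_kv_k}$. So \eqref{eq:sandwich} says that $p$ is real and $0\le p\le m^\ct\avg{\tilde S_k}m$. With $q=m^\ct S_*m\ge0$, the number $r=\avg{m^\ct S_kv_k}=\mu p+\nu q$ therefore lies in $[0,m^\ct\avg{S_k}m]$. By \eqref{eq:kappa},
\[
f=\bar\alpha\beta p+\bar\alpha\bar\beta q+\alpha\,m^\ct\avg{S_k}m\ \ge\ (\kappa+\alpha)\,r .
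\]
Multiplying \eqref{eq:eig} by $m^\ct$ gives $z=\alpha r/f\in[0,\alpha/(\alpha+\kappa)]$. Finally, if $\beta<1$ or $\nu=0$, every sufficiently small $\kappa>0$ satisfies \eqref{eq:kappa}. \qed

\end{document}
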